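# Two Steps Can Beat Quadratically Many Cosine Steps in Masked Discrete Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Syed showed that the cosine schedule is optimal for the Fisher–Rao geometry of masked discrete diffusion. We determine how far it can be from optimal for the samples that the model produces. We construct distributions on $N$ tokens which the standard sampler, with an exact denoiser, generates to total variation error $3/N$ in two steps, while the cosine schedule has error tending to one for every budget of $o(N^2)$ steps. No larger separation is possible. The schedule minimising the usual KL bound fails on the same examples. With a vocabulary of polynomial size the separation is two steps against $\Omega(N)$, which is sharp up to a logarithm.

**Keywords:** Discrete Diffusion Models, Discretisation Schedules, Lower Bounds.

## 1. Introduction

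A masked diffusion model (Shi et al., 2024; Sahoo et al., 2024) generates $N$ tokens by revealing them in random batches, whose expected sizes are set by a schedule. Zhang and Syed (2025) computed the Fisher–Rao metric of the masking path. The path has length $\Lambda=\pi\sqrt N$ for every data distribution, and the cosine schedule traverses it at constant speed. They point out that this analysis concerns the true path and leaves out the sampler.

Other work chooses the schedule by minimising the *factorisation error*, an upper bound on the KL error of the sampler (Lavenant and Zanella, 2025; Chen et al., 2025; Secchi and Zanella, 2026; Wainwright, 2026). The resulting schedules depend on the data, and Wainwright exhibits gains of order $\sqrt N$, up to logarithms, over coarse schedules. This criterion is also evaluated along the true path. We show that under it no schedule saves more than a factor of about $3\Lambda$ in steps over the cosine schedule.

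Our main result is that for the law of the output the saving can be of order $N^2$, the largest possible. The winning schedule leaves the true path in its first step and returns to it in the second. Inserting one more step can raise its error from nearly zero to nearly one.

## 2. Background

**The sampler.** Let $q$ be a distribution on sequences of $N\ge2$ tokens from a vocabulary of size $m$. We write a schedule in the order of generation, as unmasking probabilities
$$\mathcal A=(0=a_0<a_1<\dots<a_T=1),\qquad \Delta_k=a_k-a_{k-1}.$$
The cosine schedule $\mathcal C_T$ has $a_k=\sin^2(\pi k/2T)$.

Each position $i$ receives an independent clock $U_i$, uniform on $[0,1]$. Step $k$ reveals $B_k=\{i:a_{k-1}<U_i\le a_k\}$ and draws these tokens independently from the exact conditionals $q(x_i\mid x_{B_{<k}})$. A state $x_B$ is *supported* if it has positive probability under $q$. At unsupported states the sampler may use any rule. We write $p_{\mathcal A}$ for the law of the output.

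**The factorisation error.** With $X\sim q$, define
$$\mathcal E(\mathcal A)=\mathbb E\sum_k\Big[\sum_{i\in B_k}H(X_i\mid X_{B_{<k}})-H(X_{B_k}\mid X_{B_{<k}})\Big],$$
where the expectation is over the batches. Then $\mathrm{KL}(q\,\|\,p_{\mathcal A})\le\mathcal E(\mathcal A)$. Secchi and Zanella (2026, Theorem 1 and Lemma 2) prove that
$$\mathcal E(\mathcal A)=N\sum_{j=1}^{N-1}\iota_j\,\mathbb E\big[\lceil V_j\rceil_{\mathcal A}-V_j\big],\qquad V_j\sim\mathrm{Beta}(j,N-j).\tag{1}$$
Here $\lceil v\rceil_{\mathcal A}$ is the first point of $\mathcal A$ at or above $v$. The weights $\iota_j\ge0$ depend only on $q$ and sum to at most $\log m$. In particular, adding a step never increases $\mathcal E$.

**What the cosine schedule guarantees.** The following bounds are the benchmarks for our example. Part (a) is routine, and the proof of both parts is in Appendix A.1.

**Theorem 1.** *For every $q$:*

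*(a) $\mathrm{TV}(q,p_{\mathcal C_T})\le\min\big\{\pi N^2/(4T),\ \sqrt{\pi N\log m/(4T)}\big\}$.*

*(b) If $\mathcal A$ has $T$ steps and $T'\ge3\Lambda T$, then $\mathcal E(\mathcal C_{T'})\le\mathcal E(\mathcal A)$.*

Thus $O(N\min\{N,\log m\})$ cosine steps reach any fixed accuracy. Measured by $\mathcal E$, the possible saving in steps is only $O(\sqrt N)$.

## 3. Main Result

The *entry point* of a schedule is $b(\mathcal A)=\min\{a_k:a_k\ge N^{-1/2}\}$. The next theorem and its corollaries are proved in Appendices A.2 and A.3.

**Theorem 2.** *Fix $0<a\le1/2$ and $0<\eta\le a/2$, and put $\delta=\eta^2/1500$. There is $\gamma>0$ such that, for all large $N$ and every integer $2\le r\le\delta N$, some distribution $q$ with vocabulary size $m\le(2N^3)^{r+1}$ has the following properties.*

*(i) The two-step schedule satisfies $\mathrm{TV}(q,p_{(0,a,1)})\le3/N$. After its first step, its law is at total variation distance at least $1-1/N$ from the corresponding point of the true path.*

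*(ii) If $\mathcal A=\mathcal C_T$ and $|b(\mathcal A)-a|\ge\eta$, then*
$$\mathrm{TV}(q,p_{\mathcal A})\ \ge\ 1-\frac3N-\exp\Big(-\frac{\gamma\,rN}{T}\Big).\tag{2}$$

*(iii) If $r=\lfloor\delta N\rfloor$, then (2) holds for every $T$-step schedule with $|b(\mathcal A)-a|\ge\eta$.*

*(iv) Every schedule with $|b(\mathcal A)-a|<\eta$ has $\mathcal E(\mathcal A)\ge\gamma N\log m$.*

In the corollaries, error means total variation error and limits are taken as $N\to\infty$.

**Corollary 3.** *Let $m\ge N^{10}$ and $T_*=N\min\{N,\log m/\log N\}$.*

*(a) For some target on $m$ symbols, the schedule $(0,\frac13,1)$ has error at most $3/N$, while $\mathcal C_T$ has error tending to one whenever $T=o(T_*)$.*

*(b) For another, $\mathcal C_2$ has error at most $3/N$, while $\mathcal C_T$ has error tending to one whenever $3\le T=o(T_*)$.*

By Theorem 1(a), the order $T_*$ is optimal when $\log m\ge N\log N$. It is optimal within a factor $\log N$ for all $m\ge N^{10}$. Moreover, neither a different fixed schedule nor exact optimisation of $\mathcal E$ removes the gap.

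**Corollary 4.** *There are two targets with $\log m=O(N\log N)$, each generated to error $3/N$ by a two-step schedule, and a constant $T_0$, such that:*

*(a) Every schedule with $o(N^2)$ steps has error $1-o(1)$ on at least one of them.*

*(b) On either target, if $T_0\le T=o(N^2)$, every minimiser of $\mathcal E$ among $T$-step schedules has error $1-o(1)$.*

Here $T$ counts time steps, at most $N$ of which reveal a token. If empty steps are skipped, Corollary 3 separates two denoiser calls from $\Omega(N)$ expected calls. Indeed, once $T=\Omega(N)$, each token is alone in its cosine step with probability bounded below.

The total variation bounds do not depend on $q$ having zeros. For fixed $N$, mix $q$ with a vanishing multiple of the uniform law. The conditionals converge at every state, so the output laws converge uniformly over schedules.

**Intuition behind the construction.** The first step fills a random set $S$ with independent noise. We let $q$ be the law of a deterministic completion of that noise. The difficulty is that the exact denoiser of $q$ must select this same completion. Noise on $S$ is explained equally well by any superset of $S$, and the supersets have far more total weight.

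We therefore group the sets into classes, each sharing one code. Every extra element forces the class to record about $\log^2N$ more bits of the set, which makes the classes of supersets negligible. A sampler that pauses earlier starts to reveal values of hidden polynomials. It must then pass $r$ degree thresholds one token at a time.

**Related results.** We borrow the use of Reed–Solomon codes as hard targets from Chen et al. (2025). For samplers with *prescribed* batch sizes, one such code can be generated in two steps by a schedule that knows its dimension. That schedule has zero factorisation error and stays exact under refinement. With the random batch sizes of a diffusion sampler, Theorem 1(b) limits any saving in steps measured by the factorisation error to $O(\sqrt N)$.

Chen and Wang (2026) prove a nearly linear query lower bound using an approximate denoiser, whereas ours is exact. Amin et al. (2026) show that a better predictor can be a worse few-step generator. Corollary 3(b) gives a reversal in the number of steps instead. Our way of hiding polynomials is the secret-sharing idea of Shamir (1979).

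## 4. Conclusion

Along the true path, the Fisher–Rao length bounds the number of steps that tuning can save over the cosine schedule. For the output law, the worst-case saving is of order $N^2$, and minimising the factorisation error misses it. Our targets are engineered and need a vocabulary at least polynomial in $N$, so we make no claim about natural data. Whether two steps can beat $\Omega(N)$ cosine steps over a fixed vocabulary remains open.

## Appendix A. Proofs

### A.1. Proof of Theorem 1

(a) Cosine steps have length at most $\pi/(2T)$. Some step therefore reveals two tokens with probability at most $\binom N2\sum_k\Delta_k^2\le\pi N^2/(4T)$. Conditionally on this not happening, the output has law $q$ by the chain rule. Also, (1) gives $\mathcal E(\mathcal C_T)\le\pi N\log m/(2T)$, and Pinsker's inequality gives the second bound.

(b) We compare the terms of (1). Let $V=V_j$, with mean $v=j/N$ and variance $\sigma^2=v(1-v)/(N+1)\ge1/(3N^2)$. Its density is log-concave, and hence at most $1/\sigma$ (Lovász and Vempala, 2007, Lemma 5.5). Thus $\Pr(\lceil V\rceil_{\mathcal A}-V\le y)\le Ty/\sigma$. Integrating gives
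$$\mathbb E[\lceil V\rceil_{\mathcal A}-V]\ge\frac{\sigma}{2T}.$$

Put $\omega=\pi/(2T')\le1/(6T\sqrt N)$. The identity
$$\sin^2(\theta+y)-\sin^2\theta=\sin y\,\sin(2\theta+y),\tag{3}$$
applied with $0\le y\le\omega$, gives $\lceil V\rceil_{\mathcal C_{T'}}-V\le2\omega\sqrt{V(1-V)}+\omega^2$. By Jensen's inequality the mean of this is at most
$$2\omega\sigma\sqrt{N+1}+\omega^2\le\Big(\frac{\sqrt{3/2}}3+\frac{\sqrt3}{36}\Big)\frac\sigma T<\frac{\sigma}{2T}.\qquad\blacksquare$$

### A.2. Proof of Theorem 2

Throughout, $N$ is large, and implied constants depend only on $a$ and $\eta$.

#### The target

Choose a prime $Q\in[N^3,2N^3]$, and regard the positions $1,\dots,N$ as elements of $\mathbb F_Q$. A token is a vector in $\mathbb F_Q^{r+1}$, so $m=Q^{r+1}$. Its entries are called *layers* $0,\dots,r$, and layer $0$ is its *tag*. Put
$$D=\lceil N^{2/3}\rceil,\qquad \ell=\lceil\log^2N\rceil,\qquad d_0=1,\qquad d_s=\lfloor\delta N\rfloor+s\quad(1\le s\le r).$$
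Note that $\delta N<d_1<d_r\le2\delta N$.

Split the positions into blocks $K,M,P$ with $|K|=|M|=\lfloor N/3\rfloor$. Let $\mu$ be the law of a random set containing each position independently with probability $a$. A set $S$ is *admissible* if $\big||S\cap J|-a|J|\big|\le D$ for $J=K,M,P$. By Hoeffding's inequality, this fails with $\mu$-probability at most $6e^{-2N^{1/3}}\le1/N$.

The *level* of an admissible set is
$$j(S)=3|S\cap K|+|S\setminus K|-j_0,$$
where the integer $j_0$ makes the smallest level zero. All levels lie in $[0,10D]$. For integers $j$ in this range, let $M_j$ be the first $\ell j$ positions of $M$, and put $R_j=M\setminus M_j$. Let $[S]_j$ be the family of sets that share with $S$ the triple
$$(u,w,Z)=\big(|S\cap K|,\ |S\cap R_j|,\ S\cap(P\cup M_j)\big).$$

The *class* of an admissible $S$ is $[S]_{j(S)}$. Its members have the same counts in $K$, $M$ and $P$, so they are all admissible and have the same level. The classes therefore partition the admissible sets.

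For a class $c=(j,u,w,Z)$, draw independent uniform polynomials $f$ and $h$ with coefficients in $\mathbb F_Q^{r+1}$, of degrees less than $u$ and $w$ respectively. Define $g$ layer by layer by $g_s(z)=f_s(z)\bmod z^{d_s}$. In particular $g_0$ is the constant $f_0(0)$. Let $q_c$ be the law of
$$X_i=\begin{cases}f(i)&i\in K,\\ h(i)&i\in R_j,\\ \text{an independent uniform token}&i\in Z,\\ f(-1)&i\in M_j\setminus Z,\\ g(i)&i\in P\setminus Z.\end{cases}$$
The target is
$$q=\sum_c\mu(c\mid\text{admissible})\,q_c .$$
Every single token is uniform under each $q_c$, and hence under $q$.

#### Proof of (i)

Let $S$ belong to the class $c=(j,u,w,Z)$. By interpolation, the values on $S$ correspond bijectively to $f$, $h$ and the tokens on $Z$. So under $q_c$ the vector $X_S$ is uniform, and it determines the whole sequence, which we denote by $y(S,X_S)$. It follows that $q$ is exactly the law of $y(S,x_S)$ when $S\sim\mu(\cdot\mid\text{admissible})$ and $x_S$ is uniform.

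The sampler's first step draws $S\sim\mu$ and a uniform $x_S$. We show that its second step returns $y(S,x_S)$ with high probability.

Fix an admissible $S$, with class $c=(j,u,w,Z)$. Let $F$ be the polynomial of degree less than $u$ that interpolates the tags on $S\cap K$. Call $x_S$ *generic* if:

- (G1) The tags on $S\setminus K$, together with $F(0)$ and $F(-1)$, are all distinct.
- (G2) For each $J\in\{K,R_0,\dots,R_{10D}\}$, no polynomial of degree less than $|S\cap J|-1$ interpolates the tags on $S\cap J$.

For uniform $x_S$, the values in (G1) are independent and uniform, and each condition in (G2) fails with probability $1/Q$. So $x_S$ is generic except with probability $(N^2/2+10D+2)/Q\le1/N$.

Call a class $c'\ne c$ a *rival* if $X_S$ is generic with positive probability under $q_{c'}$.

**Lemma 5.** *The rivals have total $\mu$-mass at most $\mu(c)/N^2$.*

*Proof.* Let $c'=(j',u',w',Z')$ be a rival. By (G2), $u'\ge u$ and $w'\ge|S\cap R_{j'}|$.

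Put $e=|(S\cap(P\cup M_{j'}))\setminus Z'|$. Under $q_{c'}$, the tags on $P\setminus Z'$ all equal $f_0(0)$, and those on $M_{j'}\setminus Z'$ all equal $f_0(-1)$. So (G1) gives $e\le2$. If $u'=u$, then $f_0=F$, and (G1) gives $e=0$. In both cases $e\le2(u'-u)$.

Put
$$A=(u'-u)+(w'-|S\cap R_{j'}|)+|Z'\setminus S|.$$
The definition of level gives
$$t:=j'-j=A+2(u'-u)-e\ \ge\ A\ \ge\ 0 .$$
If $t=0$, then $A=e=0$ and $c'=c$, which is excluded. Hence $t\ge1$. Adding $A$ elements to $S$ and deleting $e$ produces a member of $c'$. Therefore $c'=[S']_{j+t}$ for some $S'$ with $|S'\triangle S|\le t+2\le3t$.

There are at most $(N+1)^{3t}$ such sets $S'$. The mass $\mu([\,\cdot\,]_{j+t})$ is a product of two binomial probabilities and of Bernoulli probabilities. Changing one element multiplies it by at most $N/a$. Thus
$$\mu(c')\le(N/a)^{3t}\mu([S]_{j+t}).$$

Next, $[S]_{j+t}\subset[S]_j=c$. The ratio of their masses is the probability that a uniform $w$-subset of $R_j$ agrees with $S$ on $\ell t$ specified positions. Expose these positions in turn. Since $\ell D=o(N)$, at every stage the subset occupies a fraction $a+o(1)$ of the unexposed positions. Each agreement therefore has conditional probability at most $1-a+o(1)\le1-a/2$.

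The total mass of the rivals is consequently at most
$$\mu(c)\sum_{t\ge1}\Big[\Big(\frac{N(N+1)}a\Big)^3\Big(1-\frac a2\Big)^{\ell}\Big]^t\le\frac{\mu(c)}{N^2}.\qquad\blacksquare$$

Given $X_S=x_S$, the posterior odds against the class $c$ are
$$\xi(x_S)=\frac{\sum_{c'\ne c}\mu(c')\,q_{c'}(X_S=x_S)}{\mu(c)\,m^{-|S|}} .$$
For uniform $x_S$, Lemma 5 gives $\mathbb E[\xi\,\mathbf 1_{\text{generic}}]\le N^{-2}$. Each draw in the second step agrees with $y(S,x_S)$ with probability at least $1/(1+\xi)\ge1-\xi$. So all draws agree except with probability $N\xi$. Adding the probabilities of an inadmissible set, a non-generic state and a wrong draw gives $\mathrm{TV}(q,p_{(0,a,1)})\le3/N$.

After the first step, the sampler shows a repeated tag with probability at most $N^2/(2Q)\le1/(2N)$. On the true path, two of the $\Omega(N)$ positions of $P\setminus Z$ are visible except with probability $e^{-\Omega(N)}$, and they share a tag. This proves (i).

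#### The denoiser at early states

Call a set $B$, or a state $x_B$, *early* if $|B\cap J|\le(a-\eta/4)|J|$ for $J=K,P$. Define the *count* of a state by
$$C=1+|B\cap P|-\#\{\text{distinct tags on }B\cap P\}.$$
No tag occurs more than $C$ times on $B\cap P$. If exactly one tag is repeated there, it occurs exactly $C$ times. Put $\kappa=\eta/15$.

**Lemma 6.** *Let $x_B$ be early and supported, and let $i\notin B$. Under $q(x_i\mid x_B)$:*

*(a) If $i\in K$, the token is uniform.*

*(b) If $i\in P$, the layers $s$ with $d_s>C$ are jointly uniform and independent of the tag.*

*(c) If $i\in P$, each tag absent from $x_{B\cap P}$ has probability at most $1/Q$.*

*(d) If $i\in P$ and $B\cap P\neq\emptyset$, the probability of a tag present in $x_{B\cap P}$ is at least $\kappa$ and does not depend on $i$.*

*Proof.* Condition on the class. Since $B$ is early, $|B\cap K|+d_r+2\le u$. Apply the Chinese remainder theorem in each layer. It shows that $g$, $f(-1)$, and the values of $f$ on $B\cap K$ and at one further position of $K$ are independent and uniform. This proves (a). It also shows that $X_P$ and $X_{B\setminus P}$ are independent given the class.

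Put $n=|Z\cap P|$. Given $(j,u,w,Z\cap M,n)$, the set $Z\cap P$ is a uniform $n$-subset of $P$, and the law of $X_{B\setminus P}$ does not depend on it. So given these data, $X_P$ is independent of $X_{B\setminus P}$ and has the following law $\nu_n$. Choose a uniform $n$-subset of $P$ and fill it with uniform tokens. Fill the rest with values of $g$, whose layers are independent uniform polynomials of degrees less than $d_s$.

Hence, for $i\in P$, the denoiser is a mixture of the laws $\nu_n(x_i\mid x_{B\cap P})$ over $|n-a|P||\le D$, with weights independent of $i$. Properties (b)–(d) are preserved by such mixtures, so we may fix $n$.

Condition further on $Z\cap P$, and let $E=(B\cap P)\setminus Z$. The tokens on $E$ share a tag, so $|E|\le C$. If $i\in Z$, the token is uniform. Otherwise it equals $g(i)$, where the layers of $g$ are independent and each is conditioned on $|E|$ values. Thus $g_s(i)$ is uniform when $d_s>C$, which proves (b). The tag equals the common tag of $E$ if $E\ne\emptyset$ and $i\notin Z$, and it is uniform otherwise. This proves (c).

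For (d), fix $i_0\in B\cap P$. The events $E=\emptyset$ and $E=\{i_0\}$ give the observations the same likelihood, $m^{-|B\cap P|}$. Their prior probabilities satisfy
$$\frac{\Pr(E=\{i_0\})}{\Pr(E=\emptyset)}=\frac{|P|-n}{n-|B\cap P|+1}\ge\frac12 .$$
So $E\neq\emptyset$ with posterior probability at least $1/3$. Given $E$ and the observations, the remaining elements of $Z\cap P$ are placed uniformly in $P\setminus B$. The probability that $i\notin Z$ is then independent of $i$, and is at least
$$\frac{|P|-|B\cap P|-n}{|P|}\ge1-2a+\frac\eta4-\frac D{|P|}\ge\frac\eta5.\qquad\blacksquare$$

#### Proof of (ii) and (iii)

Call a state *valid* if all of the following hold:

- It is supported.
- At most one tag is repeated among its tokens in $P$.
- For each $s$, layer $s$ of the tokens in $P$ carrying the repeated tag is interpolated by a polynomial of degree less than $d_s$.

Restrictions of valid states are valid. A sample from $q$ is valid whenever $g_0$ and the tags on $Z\cap P$ are distinct, which has probability at least $1-1/(2N)$. It therefore suffices to show that the sampler's output is valid with probability at most $2/N+e^{-\gamma rN/T}$. Write $b=b(\mathcal A)$.

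**Case $b\ge a+\eta$.** Except with probability $e^{-\Omega(N)}$, the step ending at $b$ starts from an early state and leaves more than $a|K|+D$ positions of $K$ revealed. If its starting state is unsupported, the output is invalid. Otherwise the new tokens in $K$ are independent and uniform, by Lemma 6(a). In a supported state, the tags on $K$ lie on a polynomial of degree less than $\lfloor a|K|+D\rfloor$. This determines one new tag from the others, so it has probability at most $1/Q$.

**Case $b\le a-\eta$.** Call step $k$ *live* if $a_{k-1}\le a-\eta/2$ and its starting state is early and supported. Let $C_k$ be the count after step $k$, so that $C_0=1$. Let $Y_k$ be the number of tokens revealed in $P$ at step $k$ whose tag appeared in $P$ before that step.

Consider a live step that starts with at least one token of $P$ revealed. By Lemma 6(d), given the past, $Y_k$ is binomial with $L\ge N/6+1$ trials and success probability $\rho\ge\kappa\Delta_k$. Put $\beta=\kappa N/12$. Then, conditionally on the past,
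$$\mathbb E\,e^{-Y_k}\le e^{-\beta\Delta_k},\qquad \Pr(Y_k=1)\le e^{-\beta\Delta_k}\Pr(Y_k\ge1).\tag{4}$$
The first bound follows from $\mathbb E\,e^{-Y_k}\le e^{-\rho L/2}$. For the second, the AM–GM inequality gives
$$\Pr(Y_k\ge1)=\rho\sum_{i=0}^{L-1}(1-\rho)^i\ge L\rho(1-\rho)^{(L-1)/2},$$
while $\Pr(Y_k=1)=L\rho(1-\rho)^{L-1}$.

We discard four events.

1. *No position of $P$ has $U_i\le b$, or the set $\{i:U_i\le a-\eta/2\}$ is not early.* This has probability $e^{-\Omega(\sqrt N)}$.

2. *In some live step, two new tokens of $P$ share a tag not previously seen in $P$.* By Lemma 6(c) and a union bound over pairs of positions, this has probability at most $N^2/(2Q)\le1/(2N)$.

3. *Some live step has $C_{k-1}<d_s<C_k$ for some $s$, and ends in a valid state.* We may take the least $s$ with $d_s>C_{k-1}$, which is determined by the past. Given the new positions and tags, layer $s$ of the new tokens in $P$ consists of independent uniform values, by Lemma 6(b). In a valid state, $C_k>d_s$ tokens carry the repeated tag, and at least one of them is new. Its layer $s$ is determined by the others, which has probability at most $1/Q$. At most $N$ steps reveal a token, so the event has probability at most $N/Q$.

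4. *All steps with $b\le a_{k-1}\le a-\eta/2$ are live and start with a token of $P$ revealed, but their $Y_k$ sum to less than $2\delta N$.* These steps have total length at least $\eta/2$. By (4), the product of $e^{\beta\Delta_k-Y_k}$ over those that are live and start with a token of $P$ revealed has mean at most one. Markov's inequality bounds the probability by $\exp(2\delta N-\beta\eta/2)$. This is $e^{-\Omega(N)}$, because $2\delta=\kappa\eta/50$ and $\beta\eta/2=\kappa\eta N/24$.

Together these events have probability at most $1/N$. Let $G$ be the event that the output is valid and none of them occurs.

On $G$, every step with $a_{k-1}\le a-\eta/2$ is live and satisfies $C_k=C_{k-1}+Y_k$. During these steps the count exceeds $d_r$, and it takes each of the consecutive values $d_1,\dots,d_r$. Call a live step *critical* if $d_1\le C_{k-1}<d_r$. On $G$, no critical step has $Y_k\ge2$, and exactly $r-1$ have $Y_k=1$. Let $\Gamma$ be the total length of these $r-1$ steps.

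By (4), the product
$$W=\prod_{k\text{ critical}}\big(\mathbf 1_{\{Y_k=0\}}+e^{\beta\Delta_k}\mathbf 1_{\{Y_k=1\}}\big)$$
has mean at most one. On $G$ it equals $e^{\beta\Gamma}$. Therefore
$$\Pr\Big(G,\ \Gamma\ge\frac{\delta r}{8T}\Big)\le\exp\Big(-\frac{\kappa\delta}{96}\cdot\frac{rN}T\Big).\tag{5}$$
It remains to show that $\Gamma\ge\delta r/(8T)$ on $G$, outside an event of probability $e^{-\Omega(N)}$.

*The cosine schedule.* Except with probability $e^{-\Omega(N)}$, fewer than $\delta N$ clocks lie below $\delta/2$. A critical step starts with more than $\delta N$ tokens revealed, so it then has $a_{k-1}\in[\delta/2,1/2]$. Write $a_{k-1}=\sin^2\theta$ and $\omega=\pi/(2T)$. Then $\omega\le\theta\le\pi/4$ and $\sin2\theta\ge\sqrt\delta$. Since $2\theta\le2\theta+\omega\le3\pi/4$, identity (3) gives $\Delta_k\ge\sqrt\delta/T$. Hence
$$\Gamma\ge\frac{(r-1)\sqrt\delta}{T}\ge\frac{\delta r}{8T}.$$

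*Any schedule, with $r=\lfloor\delta N\rfloor$.* The steps shorter than $\delta/(4T)$ have total length at most $\delta/4$. Except with probability $e^{-\Omega(N)}$, they reveal at most $\delta N/3$ tokens. Then at least $r-1-\delta N/3\ge r/2$ of the steps counted in $\Gamma$ have length at least $\delta/(4T)$. Again $\Gamma\ge\delta r/(8T)$.

Together with (5), this proves (ii) and (iii) for any $\gamma\le\kappa\delta/96$.

#### Proof of (iv)

Here $b>a-\eta\ge\eta$. Let $B$ be the set revealed before the step ending at $b$, and let $B'$ be the part of $P$ revealed in that step. With probability at least $1/2$ we have $|B|\le2\sqrt N$ and $|B'|\ge\eta N/4$. Fix such sets.

Every term of $\mathcal E$ is nonnegative. By subadditivity of entropy, the term for this step is at least
$$\sum_{i\in B'}H(X_i\mid X_B)-H(X_{B'}).$$
The set $B$ is early and every state on it has count less than $d_1$. So Lemma 6(b) gives $H(X_i\mid X_B)\ge r\log Q\ge\frac23\log m$.

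On the other hand, $X_{B'}$ is determined by $Z\cap P$, the polynomial $g$, and the tokens on $Z\cap B'$. Each position of $P$ lies in $Z$ with probability at most $\frac12+o(1)$. Thus
$$H(X_{B'})\le N\log2+\Big(2\delta N+\big(\tfrac12+o(1)\big)|B'|\Big)\log m .$$
The term is therefore at least $(\eta/24-2\delta-o(1))N\log m$. Since $2\delta<\eta/24$, part (iv) follows after decreasing $\gamma$ if necessary. $\blacksquare$

### A.3. Proofs of Corollaries 3 and 4

Take $\eta=1/20$ and $a\in\{1/3,1/2\}$.

For Corollary 3, choose
$$r=\min\Big\{\lfloor\delta N\rfloor,\ \Big\lfloor\frac{\log m}{\log(2N^3)}\Big\rfloor-1\Big\}.$$
For $m\ge N^{10}$ and large $N$, we have $r\ge2$ and $rN=\Omega(T_*)$, and the target of Theorem 2 uses at most $m$ symbols.

The first two cosine schedules have $b(\mathcal C_1)=1$ and $b(\mathcal C_2)=1/2$. For $T\ge3$ we have $a_1\le1/4$, and $a_{k+1}\le4a_k$ for $k\ge1$. So $b(\mathcal C_T)\le\max\{1/4,4N^{-1/2}\}=1/4$. Thus Theorem 2(ii) applies to every $T$ when $a=1/3$, and to every $T\ne2$ when $a=1/2$. Since $\mathcal C_2=(0,\frac12,1)$, Theorem 2(i) completes both claims.

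For Corollary 4, take the two targets with $r=\lfloor\delta N\rfloor$. Every entry point is at distance at least $\eta$ from one of $1/3$ and $1/2$, so Theorem 2(iii) gives (a).

By (1), the uniform $T$-step schedule has $\mathcal E\le N\log m/T$. For $T>1/\gamma$, Theorem 2(iv) then forces every minimiser of $\mathcal E$ to satisfy $|b-a|\ge\eta$. Theorem 2(iii) gives (b). $\blacksquare$
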